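\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Ls}{\Lambda^{2s}}
\newcommand{\CD}{D_t^\alpha}
\newcommand{\RL}{\partial_t^\alpha}
\newcommand{\ub}{u_{\mathrm{base}}}
\newcommand{\A}{\mathcal A}
\newcommand{\ww}{\mathsf w}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{Below $s=1/2$: A Sign Criterion for Blowup and the Sharp Spectral Tail
of the Space--Time Fractional Burgers Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
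\maketitle

\begin{abstract}
The space--time fractional Burgers equation combines a Caputo derivative of order
$\alpha$, a diffusion $\nu(x)(-\Delta)^s$ and an advection $\beta u\,\partial_{x_1}u$.
The neural operator FrFNO writes its solution as a frozen Mittag--Leffler base
field plus a residual. Its error analysis stops at $s=1/2$, below which the
equation without memory forms shocks. We ask what happens for $s<1/2$ when
$\alpha<1$, and find that the sign of the datum decides. On the torus of any
dimension, every smooth datum of one sign has a global smooth solution, whatever
the size of the datum and of $\beta$. Every datum that changes sign along a line
in the advection direction develops an infinite gradient once $\beta$ is large.
For data without zeros we determine the regularity at each positive time exactly.
The nonlinearity smooths the solution by a full derivative in the advection
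direction. The solution is therefore smoother than its base field. For power-law
data, the ratio of the residual tail to the solution tail beyond wavenumber $K$
grows like $K^{1-2s}$ in one dimension and like $K^{1/2-s}$ in all higher
dimensions, for every $\beta>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Long waiting times in a random walk lead to a Caputo derivative in time, and long
jumps lead to a fractional Laplacian in space~\cite{MK}. Adding a quadratic drift
in one direction gives the space--time fractional Burgers equation
\begin{equation}\label{eq:pde}
\CD u+\nu(x)(-\Delta)^s u+\beta\,u\,\partial_1u=0,\qquad u(0)=u_0 ,
\end{equation}
where $\partial_1=\partial/\partial x_1$. Pang~\cite{Pang} built a neural operator
for \eqref{eq:pde}, called FrFNO, on the splitting $u(T)=\ub+r$. The base field
$\ub$ solves the linear equation with constant diffusivity, and only the residual
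$r$ is learned. The central estimate of~\cite{Pang} bounds the Fourier tail of $r$
by a constant times that of $u(T)$. In the presence of advection it requires
$s>1/2$, although the network is trained on $s\in[0.35,0.78]$. For the lower part
of this range, \cite{Pang} points to the gradient blowup known for $\alpha=1$.
This suggests a question. \emph{When $s<1/2$ and $\alpha<1$, is it the solution
that breaks down, or the base field?}

Without memory, in one dimension and with constant $\nu$, smooth solutions are
global for $s\ge1/2$~\cite{DGV,KNS} and can blow up for $s<1/2$~\cite{ADV,KNS}.
The sign of $u_0$ plays no role there, because the Galilean transformation
$u\mapsto U+u(t,x_1-\beta Ut)$ adds an arbitrary constant. The Caputo derivative
destroys this symmetry. For $\alpha<1$, Coclite, Dipierro, Maddalena and
Valdinoci~\cite{CDMV} proved blowup of the unbounded inviscid solution $-xv(t)$.
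Ahmad, Alsaedi, Kirane and Torebek~\cite{AAKT} gave blowup criteria on an interval
under hypotheses on the boundary values. Chamorro and Yangari~\cite{CY} studied
weak solutions of a related equation with divergence-free drift, and obtained
some additional regularity within the range $s>1/2$. Ignat~\cite{Ignat} recently
proved $L^1$ time-regularity, flux and decay estimates for time-fractional
convection--diffusion on the line.

The closest earlier work concerns the inviscid one-dimensional law
$\CD u+\sigma(u)_x=f$. Gripenberg and Londen~\cite{GL} showed that memory makes
the solution of the Riemann problem continuous. Gripenberg, Cl\'ement and
Londen~\cite{GCL} developed a regularity theory on the quarter plane when
$\sigma'>0$. The idea that memory turns a nonvanishing advection into a smoothing
term is theirs. Equation~\eqref{eq:pde} raises two further difficulties. For
$d\ge2$ the advection controls one direction only, and all the others must be
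controlled by a supercritical diffusion. Also, the diffusion moves the zeros of
$u$, which stay fixed for smooth inviscid solutions.

The paper makes three contributions, all for $0<\alpha<1$ and $0<s<1/2$, in every
dimension and for variable $\nu$.
\begin{enumerate}
\item \textbf{Global regularity.} Data of one sign never blow up. No smallness is
assumed, and the datum may have zeros (Theorem~\ref{thm:sign}(a)).
\item \textbf{Blowup.} A sign change along a single $x_1$-line forces blowup for
all large $\beta$, with no symmetry assumption. This completes a necessary and
sufficient criterion for all data when $d=1$, and for an open dense set of data
when $d\ge2$ (Theorem~\ref{thm:sign}(b),(c)).
\item \textbf{Sharp spectral tail.} For data without zeros, $u(T)$ has exactly the
Sobolev regularity of $(1+(-\Delta)^s+\partial_1)^{-1}u_0$
(Theorem~\ref{thm:smooth}). The tail ratio of~\cite{Pang} then diverges at an
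explicit rate, and a constant drift in the propagator makes it bounded again
(Corollary~\ref{cor:tail}).
\end{enumerate}

\section{Problem formulation and spectral setting}\label{sec:setup}

\subsection{The equation and its solutions}

We work on $\T^d=(\R/2\pi\mathbb Z)^d$ and write $x=(x_1,y)$, where $y$ is absent
if $d=1$. A \emph{line} is a set $\T\times\{y\}$. We put $\Ls=(-\Delta)^s$,
$\jp k=(1+|k|^2)^{1/2}$ and $M=\|u_0\|_\infty$. Throughout we assume
\begin{itemize}
\item[\textbf{(H1)}] $\nu\in C^\infty(\T^d)$, $\nu>0$ and $\beta>0$;
\item[\textbf{(H2)}] $0<\alpha<1$ and $0<s<1/2$;
\item[\textbf{(H3)}] $u_0\in H^n(\T^d)$ is real, with an integer $n>d/2+5$.
\end{itemize}
A function of $t\ge0$ is extended to $t<0$ by its initial value. Then
\begin{equation}\label{eq:jump}
\CD w(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty
\frac{w(t)-w(t-\tau)}{\tau^{1+\alpha}}\,d\tau,\qquad
\Ls f(x)=c_{d,s}\int_{\R^d}\frac{f(x)-f(x+x')}{|x'|^{d+2s}}\,dx' .
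\end{equation}
Extension by zero gives the Riemann--Liouville derivative instead. With
$\omega(t)=t^{-\alpha}/\Gamma(1-\alpha)$,
\begin{equation}\label{eq:RL}
\RL w(t)=\CD w(t)+\omega(t)w(0)
=\omega(t)\Big(w(t)+\alpha\int_0^1\frac{w(t)-w(t-t\tau)}{\tau^{1+\alpha}}\,d\tau\Big).
\end{equation}
Let $I^\alpha$ be convolution with $t_+^{\alpha-1}/\Gamma(\alpha)$, and let
$F(u)=-\nu\Ls u-\beta u\partial_1u$. A \emph{solution} on $[0,T]$ is a function
$u\in L^\infty(0,T;H^n)\cap C([0,T];H^{n-1})$ with $u=u_0+I^\alpha F(u)$. There is
a unique maximal solution, defined on an interval $[0,T^*)$. It satisfies
\eqref{eq:pde} pointwise and obeys $|u|\le M$. If $T^*<\infty$, then $\nabla u$ is
unbounded (Lemma~\ref{lem:local}).

\subsection{The base field and the spectral tail}

For a constant $c>0$ and the Mittag--Leffler function $E_\alpha$, the objects
studied in~\cite{Pang} are
\[
\ub=E_\alpha(-cT^\alpha\Ls)u_0,\qquad r=u(T)-\ub,\qquad
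\sigma_K(f)^2=\sum_{|k|\ge K}|\widehat f_k|^2 .
\]
Setting all modes $|k|\ge K$ to zero costs $\sigma_K(u(T))$. Filling them with the
base field costs $\sigma_K(r)$. For $\alpha<1$, the positivity of $E_\alpha$ on
the negative axis and its asymptotic expansion~\cite[Section~1.2]{Pod} give
\begin{equation}\label{eq:ML}
E_\alpha(-z)\asymp\frac1{1+z}\quad(z\ge0),\qquad
|E_\alpha(-z)|\le\frac C{1+|z|}\quad(\operatorname{Re}z\ge0).
\end{equation}
Here $\asymp$ denotes two-sided bounds with positive constants.

\subsection{The principal symbol}

If $\operatorname{Re}z\ge0$, then
$\operatorname{Re}z^\alpha\ge\cos(\pi\alpha/2)|z|^\alpha$. Taking first the real
part and then the imaginary part gives
\begin{equation}\label{eq:symbol}
|z^\alpha+\mu+ib|\ge c_\alpha\big(|z|^\alpha+\mu+|b|\big)
\qquad(\operatorname{Re}z\ge0,\ \mu\ge0,\ b\in\R).
\end{equation}
This fails for $\alpha=1$, where a time frequency can cancel the advection. With
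memory, the advection belongs to the coercive part of the operator wherever
$u\ne0$.

\section{Regularity and error analysis}\label{sec:theory}

All proofs are given in Appendix~\ref{app}.

\subsection{Three structural results}

\emph{(i) A positive solution cannot form a jump.} Where $u>0$ we regard $x_1$ as
the evolution variable and $(t,y)$ as the space variables. Equation \eqref{eq:pde}
then resembles a fractional porous medium equation~\cite{VPQR}, with jumps that
are one-sided in $t$ and concentrated on coordinate subspaces.

\begin{proposition}[Continuity up to the maximal time]\label{prop:cont}
Suppose $T^*<\infty$ and $u\ge m>0$ on $[t_0,T^*)\times\T^d$ for some
$t_0\in(0,T^*)$. Then $u$ extends continuously to $[0,T^*]\times\T^d$.
\end{proposition}

\emph{(ii) A continuous positive velocity loses no derivative.} The next estimate
is the variable-coefficient form of \eqref{eq:symbol}. It uses no derivative of
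the velocity.

\begin{proposition}[Linear estimate]\label{prop:lin}
Let $1<p<\infty$, and let $a$ be continuous and positive on $[0,T_1]\times\T^d$.
Let $T\le T_1$. Suppose that $w,g_0,\dots,g_3\in L^p(0,T;L^2)$, extended by zero
to $t<0$, satisfy
\[
\RL w+\nu\Ls w+\partial_1(aw)=\RL g_0+\partial_1g_1+\Ls g_2+g_3
\]
in distributions on $(-\infty,T)\times\T^d$. Then
$\|w\|_{L^pL^2}\le C\sum_i\|g_i\|_{L^pL^2}$, with $C$ independent of $T$, $w$ and
the $g_i$.
\end{proposition}

\emph{(iii) A smooth solution keeps its initial sign pattern.} Measuring time in
units of $\beta^{-1/\alpha}$ turns \eqref{eq:pde} into
\begin{equation}\label{eq:eps}
\CD u+u\,\partial_1u+\eps\,\nu\Ls u=0,\qquad \eps=1/\beta .
\end{equation}

\begin{proposition}[Sign pinning]\label{prop:pin}
Let $u_0(x_1^0,y^0)\ne0$. There is $\ell>0$ such that for every $T>0$ there is
$\eps_0>0$ with the following property. If $\eps\le\eps_0$ and \eqref{eq:eps} has
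a solution on $[0,T]$, then $u(t,x_1^0,y)\,u_0(x_1^0,y^0)>0$ for $0\le t\le T$ and
$|y-y^0|\le\ell$.
\end{proposition}

No bound on $\nabla u$ enters $\eps_0$. The proof uses only that the gradient is
finite.

\subsection{The sign criterion}

\begin{theorem}[Sign criterion]\label{thm:sign}
Assume (H1)--(H3).
\begin{itemize}
\item[(a)] If $u_0\ge0$ or $u_0\le0$, then $T^*=\infty$ for every $\beta>0$.
\item[(b)] If $u_0$ takes both signs on some line, then $T^*<\infty$ for all large
$\beta$, and $T^*\asymp\beta^{-1/\alpha}$ as $\beta\to\infty$.
\item[(c)] Suppose that $d=1$, or that $u_0$ vanishes identically on no line. Then
the solution is global for every $\beta>0$ if and only if $u_0$ does not change
sign.
\end{itemize}
\end{theorem}

Since $n$ is arbitrary, $C^\infty$ data of one sign stay $C^\infty$ in $x$ for all
time. Part (a) is false for $\alpha=1$, by~\cite{KNS} and Galilean invariance.

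\subsection{Exact smoothing and the comparison with the base field}

Let $\A=1+\Ls+\partial_1$. For $N\ge1$, let $\mathcal W_N$ be the class of weights
$\ww:[1,\infty)\to[1,\infty)$ such that $\ww(1)=1$, $\ww(\varrho)/\varrho$ is
nondecreasing and $\ww(\varrho)/\varrho^N$ is nonincreasing. Put
$\|f\|_\ww^2=\sum_k\ww(\jp k)^2|\widehat f_k|^2\in[0,\infty]$.

\begin{theorem}[Exact smoothing]\label{thm:smooth}
Assume (H1)--(H3), and let $u_0$ have no zero. For every $T>0$ and $N\ge1$ there
is $C$, depending on the data but not on $\ww\in\mathcal W_N$, such that
\begin{equation}\label{eq:equiv}
C^{-1}\big(1+\|\A^{-1}u_0\|_\ww\big)\le1+\|u(T)\|_\ww
\le C\big(1+\|\A^{-1}u_0\|_\ww\big).
\end{equation}
In particular, for every $\gamma$ we have $u(T)\in H^\gamma$ if and only if
$\A^{-1}u_0\in H^\gamma$.
\end{theorem}

By \eqref{eq:ML} the base field gains exactly $2s$ derivatives. For $d=1$ the
solution gains exactly one.

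\begin{corollary}[The tail ratio diverges]\label{cor:tail}
In the setting of Theorem~\ref{thm:smooth}, suppose that
$|\widehat u_{0,k}|\asymp\jp k^{-\gamma-d/2}$ with $\gamma>n$. Then, for every
$c>0$ and as $K\to\infty$,
\begin{equation}\label{eq:ratio}
\sigma_K(r)\asymp K^{-\gamma-2s},\qquad
\frac{\sigma_K(r)}{\sigma_K(u(T))}\asymp
\begin{cases}K^{1-2s},&d=1,\\ K^{1/2-s},&d\ge2.\end{cases}
\end{equation}
If $\ub$ is replaced by $E_\alpha(-T^\alpha(c\Ls+b\,\partial_1))u_0$ with any real
constant $b\ne0$, the ratio is bounded.
\end{corollary}

Thus, for large $K$, filling the missing modes with the frozen propagator is worse
than leaving them empty, by an unbounded factor. This holds even when $\nu$ is
constant and $\beta$ and $T$ are arbitrarily small.

\subsection{Scope and testable predictions}

The results have three restrictions. (i)~The order $s=1/2$ is not treated, and the
constants are not uniform as $\alpha\to1$. (ii)~For $d\ge2$ the criterion omits
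data that change sign on $\T^d$ but on no single line. (iii)~The domain is
periodic. When $d=1$, odd data with even $\nu$ represent the spectral Dirichlet
problem, so every nonzero datum of this kind blows up for large $\beta$. The
Dirichlet square used in the main experiments of~\cite{Pang} is not covered.

We report no computations. Two predictions could be tested. (a)~The blowup of
Theorem~\ref{thm:sign}(b) disappears when $-\min u_0$ is added to the datum.
(b)~For positive power-law data on $\T^2$, the tail ratio has asymptotic log--log
slope $1/2-s$, whatever $\alpha$, $\nu$, $\beta$ and $T$ are.

\section{Concluding remarks}

The question of the introduction has two answers, and the sign of the datum
selects between them. If the datum changes sign along the flow and the advection
is strong, the solution breaks down. If the datum has no zero, the solution stays
smooth, and the base field fails because it is too rough. A propagator for
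$s<1/2$ should then contain a drift, which amounts to tabulating $E_\alpha$ at
complex arguments.

It remains open to find the blowup profile, and to decide the case in which the
sign changes only from one line to another.

\appendix
\section{Complete statements and proofs}\label{app}

The map $u\mapsto-u(t,-x_1,y)$ preserves the form of \eqref{eq:pde} and reflects
$\nu$. We use it to fix signs.

\subsection{Standard facts}

\begin{itemize}
\item[(F1)] Let $w=w(0)+I^\alpha f$, where $f$ is H\"older continuous on $[0,T]$
with values in a Banach space. Then $w-w(0)-f(0)t^\alpha/\Gamma(1+\alpha)$ is
H\"older continuous of some order larger than $\alpha$~\cite[Theorem~3.1]{SKM}. So
the first integral in \eqref{eq:jump} converges absolutely, with a bound uniform
in $t$, and equals $f(t)$ for $t>0$. The absolute convergence passes to
$e=\Phi(w)$ if $\Phi$ is Lipschitz on bounded sets, and Fubini's theorem gives
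$e=e(0)+I^\alpha\CD e$. By iteration, $\CD e\le Ce+g$ with $e,g\ge0$ implies
$\sup e\le(e(0)+\sup I^\alpha g)E_\alpha(CT^\alpha)$.
\item[(F2)] For convex $\Phi$ and any subgradient $\Phi'$, \eqref{eq:jump} gives
$\CD\Phi(w)\le\Phi'(w)\CD w$ and $\Ls\Phi(f)\le\Phi'(f)\Ls f$.
\item[(F3)] For bounded Lipschitz $\phi$, the commutators $[\RL,\phi]$ and
$[\Ls,\phi]$ have kernels bounded by $C\min(1,\tau)\tau^{-1-\alpha}1_{\tau>0}$ and
$C\min(1,|x'|)|x'|^{-d-2s}$. Both are integrable. So these commutators are bounded
for the norm $\|e^{-\lambda t}w\|_{L^p(0,T;L^2)}$, uniformly in $\lambda\ge0$ and
$T$.
\item[(F4)] Let $1<p<\infty$. A function $\mathfrak m$ on $\R^{d+1}$, smooth off
the coordinate hyperplanes, with $|\xi^j\partial^j\mathfrak m|\le C$ for
$|j|\le d+1$, is an $L^p$ multiplier~\cite[Chapter~IV, Theorem~$6'$]{Stein}. An
operator-valued function with $\|\mathfrak m(\xi)\|+|\xi|\|\mathfrak m'(\xi)\|\le C$
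is a multiplier on $L^p(\R;\mathcal H)$ for every Hilbert space
$\mathcal H$~\cite[Theorem~6.1.6]{BL}. The norms depend only on $C$, $p$ and $d$.
\item[(F5)] Let $\mu\ge0$ be nonincreasing, and suppose
$\mu(\kappa')\le B^2(\kappa'-\kappa)^{-2}\mu(\kappa)^{1+2\vartheta}$ for
$\kappa'>\kappa\ge\kappa_0$, with $\vartheta>0$. Then $\mu$ vanishes at
$\kappa_0+C_\vartheta B\mu(\kappa_0)^\vartheta$~\cite[Chapter~II, Lemma~B.1]{KS}.
\end{itemize}

\subsection{Local theory (statement and proof)}

\begin{lemma}\label{lem:local}
Assume (H1)--(H3), and put $S=t\partial_t$.
\begin{itemize}
\item[(a)] There is a unique maximal solution, and $\min u_0\le u\le\max u_0$. If
$T^*<\infty$, then $\sup_{t<T^*}\|\nabla u(t)\|_\infty=\infty$. Also
$T^*\ge c\beta^{-1/\alpha}$ for $\beta\ge1$, with $c>0$ independent of $\beta$.
\item[(b)] For $T<T^*$ and $j=1,2$ we have $S^ju\in L^\infty(0,T;H^{n-2j})$.
Moreover $Su=I^\alpha\big(F'(u)Su+\alpha F(u)\big)$.
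\item[(c)] If $u_0\ge0$, $u_0\not\equiv0$ and $T^*<\infty$, then
$u\ge\eta t^\alpha$ on $[0,T^*)\times\T^d$ for some $\eta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F2), $\int f\nu\Ls f\ge\frac12\int f^2\Ls\nu$. Since $2s<1$, the Leibniz rule
then gives $\langle w,\nu\Ls w\rangle_{H^j}\ge-C\|w\|_{H^j}^2$ for integers
$j\ge0$. For $j>d/2+1$ we also have the usual estimates
\[
|\langle w,w\partial_1w\rangle_{H^j}|\le C\|\nabla w\|_\infty\|w\|_{H^j}^2,\qquad
|\langle w,\partial_1(aw)\rangle_{H^j}|\le C\|a\|_{H^{j+1}}\|w\|_{H^j}^2 .
\]
Every solution lies in $C^\alpha_tH^{n-1}$. Hence $F(u)\in C^\alpha_tH^{n-2}$, and
(F1) applies.

(a) Multiply the advection by $\chi(\|u(t)\|_{W^{1,\infty}}/R)$, where $\chi$ is a
smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The
Fourier--Galerkin systems are globally Lipschitz and satisfy
$\CD\|u\|_{H^n}^2\le C_R\|u\|_{H^n}^2$. Their solutions are bounded in
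$L^\infty_tH^n\cap C_t^\alpha H^{n-1}$ on bounded intervals. A subsequence
converges in $C_tH^{n-1}$ to a global solution of the truncated equation. It
solves \eqref{eq:pde} until its $W^{1,\infty}$ norm reaches $R$. The $L^2$
estimate for the difference of two solutions gives uniqueness. Since $R$ is
arbitrary, $T^*<\infty$ forces $\|u\|_{W^{1,\infty}}$ to be unbounded. For
\eqref{eq:eps} all these bounds are uniform in $\eps\le1$, which gives the lower
bound on $T^*$.

At a maximum of $u$ over $[0,T]\times\T^d$ exceeding $\max u_0$, we would have
$\CD u>0$, $\Ls u\ge0$ and $\partial_1u=0$. This contradicts \eqref{eq:pde}.
Minima are treated in the same way.

(b) The function $u^\lambda(t)=u(e^\lambda t)$ solves
$\CD u^\lambda=e^{\alpha\lambda}F(u^\lambda)$. So $v=(u^\lambda-u)/\lambda$
satisfies $v(0)=0$ and
\[
\CD v+\nu\Ls v+\tfrac\beta2\partial_1\big((u+u^\lambda)v\big)
=\lambda^{-1}(e^{\alpha\lambda}-1)F(u^\lambda).
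\]
The energy estimate bounds $v$ in $L^\infty_tH^{n-2}$ as $\lambda\to0$. The weak
limit is $Su$, and it satisfies the stated equation. Consequently
$Su\in C^\alpha_tH^{n-3}$ and $\CD Su\in C_t^\alpha H^{n-4}$. The corresponding
difference quotient $v$ of $Su$ solves $\CD v=F'(u)v+g$, with $g$ bounded in
$L^\infty_tH^{n-3}$. The $H^{n-4}$ estimate now bounds $S^2u$.

(c) Fix $T<T^*$. The function $e(t)=\int u/\nu$ satisfies
$\CD e=\frac\beta2\int u^2\partial_1(1/\nu)\ge-Ce$. If its minimum over $[0,T]$ is
attained at $t>0$, then $\CD e(t)\le\omega(T^*)(e(t)-e(0))$. Hence
$e\ge e(0)\omega(T^*)/(C+\omega(T^*))$ on $[0,T]$. So $\int u(t)\ge c_1>0$, with
$c_1$ independent of $T$. At a negative minimum of $u-\eta t^\alpha$ over
$[0,T]\times\T^d$, we have $t>0$ and
\[
\CD u\le\eta\Gamma(1+\alpha),\qquad\partial_1u=0,\qquad\Ls u\le-c(c_1-C\eta).
\]
For small $\eta$, independent of $T$, this contradicts \eqref{eq:pde}.
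\end{proof}

\subsection{Proof of the continuity proposition (Proposition~\ref{prop:cont})}

We reduce the oscillation by a measure-to-point argument, in the spirit of
Silvestre~\cite{Silv}. Our jump kernel is singular, so we compare $u$ with a
solution of the frozen equation and close by De Giorgi truncation. Gaining
integrability from the frozen fundamental solution follows Pascucci and
Polidoro~\cite{PP}.

View $u$ as periodic on $\R^d$. Around a point $(t^0,x_1^0,y^0)$ put
\[
Q_h=(t^0-h^{1/\alpha},t^0]\times\{|x_1-x_1^0|<h\}\times\{|y-y^0|<h^{1/(2s)}\}.
\]
We claim that for every $\eta>0$ there are $\theta,h_0>0$ and $R>1$, independent
of the point, such that
\begin{equation}\label{eq:osc}
h\le h_0,\quad Q_{Rh}\subset(t_0,T^*)\times\R^d,\quad\osc_{Q_{Rh}}u\ge\eta
\quad\Longrightarrow\quad\osc_{Q_h}u\le\osc_{Q_{Rh}}u-\theta .
\end{equation}
After at most $1+2M/\theta$ applications the oscillation is below $\eta$. So
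\eqref{eq:osc} gives uniform continuity for $t\ge(t_0+T^*)/2$, which proves the
proposition.

Below, $C$ and $c_0$ depend only on $d,\alpha,s,\beta,\nu,m,M$. We shall choose a
small $\delta\le\min(1,\eta/3)$, put $h_0=\delta$, and take $R$ large with
$R^{-2s}\le\delta^2$.

\emph{Step 1: scaling.} Let
$v(t,x_1,y)=u(t^0+h^{1/\alpha}t,\,x_1^0+hx_1,\,y^0+h^{1/(2s)}y)$ for $t\le0$. From
now on the cylinders are based at the origin. Let $\rho$ be $1/\nu$ in the new
variables, so that $|\nabla\rho|\le C\delta$. Put $\eps=h^{1/(2s)-1}\le1$ and
\[
\Lambda_\eps f(x)=c_{d,s}\int\frac{f(x)-f(x_1+\eps x_1',y+y')}{|x'|^{d+2s}}\,dx',
\qquad\mathcal L=\rho\CD+\Lambda_\eps,\qquad P=\mathcal L+\beta\rho v\,\partial_1 .
\]
Then $Pv=0$ in $Q_R$. Let $Q^-=(-3,-2)^2\times\{|y|<1\}$. One of the two functions
\[
z=\delta^{-1}\big(\sup_{Q_R}v-v\big),\qquad z=\delta^{-1}\big(v-\inf_{Q_R}v\big)
\]
exceeds $1$ on at least half of $Q^-$, because their sum is at least $3$. Fix that
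one. Then $v=v_0\pm\delta z$ with $v_0\in[m,M]$. We have $z\ge0$ and $Pz=0$ in
$Q_R$, and $|z|\le2M/\delta$ everywhere. Choose $g\in C_c^\infty(Q^-\cap\{z>1\})$
with $0\le g\le1$ and $\int g\ge|Q^-|/4$.

\emph{Step 2: the comparison function.} Put $\rho_0=\rho(0)$, $a_0=\beta\rho_0v_0$
and $P_0=\rho_0\CD+\Lambda_\eps+a_0\partial_1$. On $\R^{d+1}$, the symbol of
$1+P_0$ is
\[
\mathfrak p=1+\rho_0(i\xi_0)^\alpha+(\eps^2\xi_1^2+|\xi'|^2)^s+ia_0\xi_1 .
\]
By \eqref{eq:symbol}, each summand $\mathfrak q$ satisfies
$|\xi^j\partial^j\mathfrak q|\le C|\mathfrak q|\le C|\mathfrak p|$ for
$|j|\le d+1$. Also $C|\mathfrak p|\ge\jp\xi^{\min(\alpha,2s)}$. Let $G$ be the
kernel of $(1+P_0)^{-1}$. By (F4) and Sobolev embedding there is $q>2$ such that,
for every $1<p<\infty$,
\begin{equation}\label{eq:G}
\|\CD(G*f)\|_p+\|\partial_1(G*f)\|_p\le C_p\|f\|_p,\qquad\|G*f\|_q\le C\|f\|_2 .
\end{equation}
The same bounds hold for the adjoint problem.

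Let $\pi_\sigma(t)$ be the probability density with Laplace transform
$e^{-\sigma\lambda^\alpha}$, and let $\varpi_\sigma(x)$ be the one with Fourier
transform $e^{-\sigma|\xi|^{2s}}$. These stable densities are continuous and
positive on $(0,\infty)$ and on $\R^d$, respectively. Taking Fourier transforms
shows that
\[
G(t,x_1,y)=\int_0^\infty e^{-\sigma}\,\pi_{\rho_0\sigma}(t)\,
\frac1\eps\,\varpi_\sigma\Big(\frac{x_1-a_0\sigma}\eps,y\Big)\,d\sigma .
\]
So $G$ is a probability density supported in $t\ge0$. It is tight uniformly in
$\eps,\rho_0,a_0$. Keeping only $\sigma\in[x_1/a_0,x_1/a_0+\eps]$ gives a uniform
positive lower bound for $G$ on $[1,3]\times[1,4]\times\{|y|\le2\}$. Hence
$\psi=G*g$ is smooth and satisfies
\[
0\le\psi\le1,\qquad\psi\ge3c_0>0\ \text{ on }Q_1,\qquad
\{\psi>c_0\}\subset\mathcal K ,
\]
where the ball $\mathcal K$ does not depend on $\delta,h,R$ or $g$. Take $R$ so
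large that $Q_{R/2}$ contains $Q^-$ and $\mathcal K\cap\{t\le0\}$.

\emph{Step 3: truncation.} For $\kappa\ge c_0$ and $t\le0$, put
$w=(\psi-z_+-\kappa)_+$ and $A_\kappa=\{w>0\}\subset\mathcal K$. On $A_\kappa$ we
have $0\le z<1$. There $g=0$, $P_0\psi=-\psi\le-w$, and
$|\rho-\rho_0|+|v-v_0|\le C\delta$. The function $z_-=z_+-z$ vanishes in $Q_R$,
and jumps from $Q_{R/2}$ to the complement of $Q_R$ have total weight at most
$CR^{-2s}$. Thus, on $A_\kappa$,
\[
Pz_+=\mathcal Lz_-\ge-C\delta^{-1}R^{-2s}\ge-C\delta .
\]
By (F2), $Pw\le1_{A_\kappa}P(\psi-z_+)$ almost everywhere. Therefore
\[
(1+P)w\le C\delta f\,1_{A_\kappa},\qquad f=1+|\CD\psi|+|\partial_1\psi| .
\]
We now write $(P-P_0)w$ in divergence form. First,
$(\rho-\rho_0)\CD w=\CD((\rho-\rho_0)w)$. Second, $z=\psi-\kappa-w$ on $A_\kappa$,
so
\[
z\,\partial_1w=\partial_1\big((\psi-\kappa-w/2)\,w\big)-w\,\partial_1\psi
\quad\text{almost everywhere}.
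\]
Using $v=v_0\pm\delta z$, $|\partial_1\rho|\le C\delta$ and $w\le1$, we obtain
\begin{equation}\label{eq:trunc}
(1+P_0)w\le\CD(b_0w)+\partial_1(b_1w)+C\delta f\,1_{A_\kappa},
\qquad|b_0|+|b_1|\le C\delta\ \text{ on }A_\kappa .
\end{equation}

\emph{Step 4: iteration.} Let $0\le\varphi\in C_c^\infty(\{t<0\})$, and put
$\zeta=G(-\,\cdot)*\varphi$. Then $\zeta\ge0$ vanishes for $t\ge0$, is integrable
with all its derivatives, and solves $(1+P_0^*)\zeta=\varphi$. Multiply
\eqref{eq:trunc} by $\zeta$ and integrate by parts. This is allowed because $w$
has bounded support, is Lipschitz in $x$, and has a bounded, absolutely convergent
integral $\CD w$ by (F1). From \eqref{eq:G},
\[
\int w\varphi\le C\delta\big(\|w\|_2+\|f1_{A_\kappa}\|_{q'}\big)\|\varphi\|_2 .
\]
Fix $p$ so large that $\vartheta=1/q'-1/p-1/2>0$. By \eqref{eq:G},
$\|f\|_{L^p(\mathcal K)}\le C$. For small $\delta$ we may absorb $\|w\|_2$, and for
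$\kappa'>\kappa$ we get
\[
(\kappa'-\kappa)|A_{\kappa'}|^{1/2}\le\|w\|_2\le C\delta|A_\kappa|^{1/2+\vartheta}.
\]
By (F5), $|A_\kappa|=0$ for $\kappa\ge c_0+C\delta|\mathcal K|^\vartheta$. For small
$\delta$ this level is at most $2c_0$. Then $z\ge\psi-2c_0\ge c_0$ on $Q_1$, which
is \eqref{eq:osc} with $\theta=c_0\delta$. \qed

\subsection{Proof of the linear estimate (Proposition~\ref{prop:lin})}

Write $\|w\|_\lambda=\|e^{-\lambda t}w\|_{L^p(0,T;L^2)}$ for $\lambda>0$. Suppose
first that $\nu$ and $a$ are replaced by constants $\nu_0$ and $a_0$ from their
ranges. Put $z=\lambda+i\xi_0$, and consider
\[
\mathfrak m=\frac{\mathfrak q}{z^\alpha+\nu_0|k|^{2s}+ia_0k_1},\qquad
\mathfrak q\in\{z^\alpha,\ ik_1,\ |k|^{2s},\ \lambda^\alpha\}.
\]
By \eqref{eq:symbol}, $|\mathfrak m|+|\xi_0\partial_{\xi_0}\mathfrak m|$ is bounded
uniformly in $k$ and $\lambda$. These symbols are bounded and holomorphic for
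$\operatorname{Re}z\ge\lambda$, so they preserve support in $t\ge0$. Extend the
$g_i$ by zero beyond $T$. The multipliers then produce a solution supported in
$t\ge0$. It equals $w$ on $(0,T)$, by uniqueness for the scalar Volterra equation
of each mode. Hence (F4) gives
\begin{equation}\label{eq:frozen}
\|w\|_\lambda\le C_0\big(\|g_0\|_\lambda+\|g_1\|_\lambda+\|g_2\|_\lambda
+\lambda^{-\alpha}\|g_3\|_\lambda\big),
\end{equation}
with $C_0$ independent of $\lambda,T,\nu_0,a_0$.

In general, take a finite smooth partition of unity on $[0,T_1]\times\T^d$. Choose
it so that on the support of each member $\phi$ we have
$|a-a_0|+|\nu-\nu_0|\le1/(2C_0)$ for suitable constants $a_0,\nu_0$. Then
\begin{align*}
(\RL+\nu_0\Ls+a_0\partial_1)(\phi w)
={}&\RL(\phi g_0)+\partial_1\big(\phi g_1+(a_0-a)\phi w\big)\\
&+\Ls\big(\phi g_2+(\nu_0-\nu)\phi w\big)+f_\phi .
\end{align*}
By (F3), $\|f_\phi\|_\lambda\le C(\|w\|_\lambda+\sum_i\|g_i\|_\lambda)$ uniformly in
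$\lambda$. Apply \eqref{eq:frozen}, absorb $\frac12\|\phi w\|_\lambda$, and sum over
$\phi$. For $\lambda\ge1$ this gives
$\|w\|_\lambda\le C\sum_i\|g_i\|_\lambda+C\lambda^{-\alpha}\|w\|_\lambda$. Fix a
large $\lambda$, and remove the weight at the cost of a factor $e^{\lambda T_1}$.
\qed

\subsection{Proof of global regularity (Theorem~\ref{thm:sign}(a))}

We may assume $u_0\ge0$ and $u_0\not\equiv0$. Suppose $T^*<\infty$, and put
$t_0=T^*/3$. By Lemma~\ref{lem:local}(c) and Proposition~\ref{prop:cont}, $u$ is
continuous on $[0,T^*]\times\T^d$ and positive for $t\ge t_0$. Let $\chi(t)\ge0$ be
continuous, equal to $1$ for $t\le t_0$ and to $0$ for $t\ge2t_0$. Then
$a=\beta u+\chi$ is continuous and positive on $[0,T^*]\times\T^d$.

For a multi-index with $|\mu|=n$, put $w=\partial_x^\mu(u-u_0)$ and
$B_\mu=\partial_x^\mu(u^2)-2u\,\partial_x^\mu u$. Differentiating \eqref{eq:pde}
gives
\begin{align*}
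\RL w+\nu\Ls w+\partial_1(aw)
={}&\partial_1\big(\chi w-\beta u\,\partial_x^\mu u_0-\tfrac\beta2B_\mu\big)
-\Ls(\nu\,\partial_x^\mu u_0)\\
&+[\Ls,\nu]\partial_x^\mu u_0-[\partial_x^\mu,\nu]\Ls u .
\end{align*}
The terms $\chi w$, $u\,\partial_x^\mu u_0$, $\nu\,\partial_x^\mu u_0$ and
$[\Ls,\nu]\partial_x^\mu u_0$ are bounded in $L^2$ uniformly for $t<T^*$.

Let $\eta>0$. By uniform continuity, a spatial mollification of $u(t)$ at a fixed
scale differs from $u(t)$ by at most $\eta$ for all $t<T^*$. The
Gagliardo--Nirenberg inequality, applied to this difference, gives
\[
\|\nabla^ju\|_{2n/j}\le C_\eta+C\eta^{1-j/n}\|u\|_{H^n}^{j/n},\qquad0<j<n .
\]
Now $B_\mu$ is a sum of products $\nabla^ju\,\nabla^{n-j}u$ with $0<j<n$, and
$[\partial_x^\mu,\nu]\Ls$ has order $n-1+2s<n$. H\"older's and Young's
inequalities and interpolation therefore give
\[
\|B_\mu\|_2+\|[\partial_x^\mu,\nu]\Ls u\|_2\le C\eta\|u\|_{H^n}+C_\eta .
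\]
Apply Proposition~\ref{prop:lin} with $p>1/\alpha$ and sum over $\mu$. For every
$T<T^*$,
\[
\|u\|_{L^p(0,T;H^n)}\le C\eta\|u\|_{L^p(0,T;H^n)}+C_\eta ,
\]
with constants independent of $T$. A small $\eta$ shows $u\in L^p(0,T^*;H^n)$.
Since $|u|\le M$, we have $\|F(u)\|_{H^{n-1}}\le C\|u\|_{H^n}$. Since $p>1/\alpha$,
the function $u=u_0+I^\alpha F(u)$ is bounded in $H^{n-1}\subset W^{1,\infty}$.
This contradicts Lemma~\ref{lem:local}(a). \qed

\subsection{Proof of sign pinning (Proposition~\ref{prop:pin})}

We use a first-contact argument, as in the modulus-of-continuity method
of~\cite{KNS}. The barrier has a downward jump followed by a cusp, and a Lipschitz
function cannot touch it at the jump. Away from $y^0$ the jump moves and fades
out, which localizes the barrier in $y$.

\emph{The barrier.} We may assume $(x_1^0,y^0)=0$ and $u_0(0)<0$. Choose
$\ell,m\in(0,1)$ with $u_0\le-2m$ on $\mathcal K=[0,2\ell]\times\{|y|\le2\ell\}$.
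Put $A=M+1$. Given $T$, choose $b\in(0,m]$ and then $L>0$ so that
\begin{equation}\label{eq:bL}
\frac{2Ab}\ell\le\frac{m\,\omega(T)}2,\qquad\omega(2/L)\ge\frac{2M^2}{b\ell}.
\end{equation}
For $(t,x)\in\R\times\R^d$ define
\[
\xi=x_1/\ell,\qquad\theta=L(t-T)+(LT+2)(|y|/\ell-1)_+,\qquad
z=\xi-\theta_+,\qquad q=(1-\xi)_+^2,
\]
and
\[
B=-b+A\big[(\xi-1)_+^2+q\,H(z)+(\theta-1)_+\big],\qquad
H(z)=\begin{cases}1,&z<0,\\[2pt]\dfrac b{2A}\,(1-z^{1-2s})_+,&z\ge0.\end{cases}
\]
The function $B$ is lower semicontinuous, nondecreasing in $t$, and at least $-b$.
For $t\ge0$ and $x\notin\mathcal K$ we have $B\ge A-b>M$. For $x_1=0$,
$|y|\le\ell$ and $t\le T$ we have $B=-b/2$. So it suffices to prove $u<B$ on
$[0,T]\times\R^d$.

\emph{First contact.} The inequality holds at $t=0$. If it fails, then the compact
set $\{u\ge B\}$ has a point $(t,x)$ with least $t>0$, and $x\in\mathcal K$. Since
$u$ is continuous and $B$ is nondecreasing in time, $u(t,\cdot)\le B(t,\cdot)$,
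with equality at $x$. We cannot have both $z=0$ and $q>0$. Otherwise
\[
u(t,x_1+h,y)-u(t,x)\le-c\,h^{1-2s}+O(h)\qquad\text{as }h\downarrow0,
\]
although $u(t,\cdot)$ is Lipschitz. In all other cases $B$ is differentiable in
$x_1$ at the contact point, and $\partial_1u=\partial_1B$ there.

At times $t'\le0$ we have $u(t',x)=u_0(x)\le B(t',x)-m$. So \eqref{eq:jump} and
the monotonicity of $B$ give
\begin{equation}\label{eq:Dlow}
\CD u(t,x)\ge m\,\omega(T)+\omega(2/L)\big(B(t,x)-B(t-2/L,x)\big).
\end{equation}
Next, with $C$ independent of $\eps$,
\begin{equation}\label{eq:Llow}
\nu\Ls u(t,x)\ge-C-C\,q\,z^{-2s}1_{z>0}.
\end{equation}
To see this, use $|u|\le M$ for jumps $|x'|\ge1$ in \eqref{eq:jump}, and replace
$u$ by $B$ for $|x'|<1$. The Lipschitz terms of $B$ and the increments of $q$
contribute $O(1)$, because $2s<1$. What remains is $Aq(x)$ times the increment
$H(z(x))-H(z(x+x'))$. This increment is nonnegative if $z<0$. If $0<z<1$ it is at
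least $-C\min(1,|x'|/z)$, and integration gives \eqref{eq:Llow}.

\emph{Three cases.}
\begin{itemize}
\item Let $1\le\xi\le2$. Then $u\ge-b$ and $0\le\partial_1B\le2A/\ell$. So
$u\partial_1u\ge-2Ab/\ell$.
\item Let $\xi<1$ and $z<0$. Then
$u\partial_1u\ge-2AM\sqrt q/\ell\ge-Ab/\ell-AM^2q/(b\ell)$. We have $\theta<2$ at
the contact point, since $B\le M$ there. So $\theta<0$ at time $t-2/L$, and
$B(t,x)-B(t-2/L,x)\ge Aq/2$. By \eqref{eq:bL}, the last term of \eqref{eq:Dlow} is
at least $AM^2q/(b\ell)$.
\item Let $\xi<1$ and $z>0$. Then $\theta<1$, so $u=B\le-b/2$. Also
$\partial_1B\le-b(1-2s)qz^{-2s}/(2\ell)$. So $u\partial_1u\ge c_1qz^{-2s}$, with
$c_1=b^2(1-2s)/(4\ell)$.
\end{itemize}
In every case, \eqref{eq:eps} and \eqref{eq:bL}--\eqref{eq:Llow} give
\[
0\ge\tfrac12m\,\omega(T)-C\eps+(c_1-C\eps)\,q\,z^{-2s}1_{z>0}.
\]
This is impossible for small $\eps$. \qed

\subsection{Proof of blowup (Theorem~\ref{thm:sign}(b),(c))}

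\emph{Step 1: choice of points.} Let $u_0(\cdot,y^0)$ take both signs, and let $U$
be its primitive on $\R$. By periodicity there are $a_0<b_0$ with
$U'(a_0)>0>U'(b_0)$. The maximum of $U$ on $[a_0,b_0]$ exceeds both endpoint
values. Fix a level strictly between the larger endpoint value and the maximum.
Consider the component containing a maximum point of the set where $U$ exceeds
this level. By the mean value theorem it contains points $a_1<b_1$ with
$U'(a_1)>0>U'(b_1)$. Hence there are $\eta>0$ and a ball $Y$ around $y^0$ with
\begin{equation}\label{eq:prim}
\int_{a_0}^{x_1}u_0(x_1',y)\,dx_1'\ge\eta\qquad\text{for }x_1\in[a_1,b_1],\ y\in Y .
\end{equation}
Shrink $Y$ so that Proposition~\ref{prop:pin} applies on it at $(a_1,y^0)$ and at
$(b_1,y^0)$. Put $\mathcal T=\T\times Y$. If $d=1$, then $Y$ is a point of measure
one.

Let $T\ge1$, and let $\eps\le T^{-2\alpha}$ be small enough for
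Proposition~\ref{prop:pin}. Suppose the solution of \eqref{eq:eps} exists beyond
time $T$. Then $u(t,\cdot,y)$ has a zero in $(a_1,b_1)$ for every $t\le T$ and
$y\in Y$. The integral of $u\partial_1u$ from $a_0$ to this zero equals
$-u(t,a_0,y)^2/2\le0$. With \eqref{eq:prim}, this gives
\begin{equation}\label{eq:gap}
\big\|u_0-\omega(T)^{-1}u(T)\,\partial_1u(T)\big\|_{L^1(\mathcal T)}\ge c_2>0 .
\end{equation}
Here and below, constants do not depend on $T$ or $\eps$. We show that the left
side is small when $T$ is large.

\emph{Step 2: $L^1$ bounds.} We use the time dilation of B\'enilan and
Crandall~\cite{BC}. Bounds of this type for time-fractional equations on the line
are due to Ignat~\cite[Theorem~1.2]{Ignat}. If
$\CD w+\partial_1(uw)+\eps\nu\Ls w=g$, then (F2) gives
\[
\CD\|w\|_1\le\eps\|\Ls\nu\|_\infty\|w\|_1+\|g\|_1 .
\]
Take first $w=\partial_ju$, so that $g=-\eps\,\partial_j\nu\,\Ls u$. We have
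$\|\Ls u\|_1\le C(1+\|\nabla u\|_1)$ and $\eps T^\alpha\le1$. So (F1) gives
$\|\nabla u\|_1+\|\Ls u\|_1\le C$ on $[0,T]$.

Next put $J=\sup_{t\le T}\|Su(t)\|_1<\infty$. Then
$\|u(t)-u(t-t\tau)\|_1\le C\min(1,(1+J)\tau)$ for all $\tau>0$. By \eqref{eq:jump},
$\|\CD u(t)\|_1\le C(1+J)^\alpha t^{-\alpha}$. By Lemma~\ref{lem:local}(b), we may
take $w=Su$, with $w(0)=0$ and $g=\alpha\CD u$. Since $I^\alpha t^{-\alpha}$ is
constant, (F1) gives $J\le C(1+J)^\alpha$. Hence $J\le C$. Using \eqref{eq:eps}, we
obtain for $0<t\le T$
\begin{equation}\label{eq:L1}
\|u(t)-u(t-t\tau)\|_1\le C\tau,\qquad\|u(t)\,\partial_1u(t)\|_1\le Ct^{-\alpha}.
\end{equation}

\emph{Step 3: contradiction.} Every line in $\mathcal T$ contains a zero of $u(t)$.
So $\sup_{x_1}u^2\le2\int|u\partial_1u|\,dx_1$ on that line, and \eqref{eq:L1} gives
$\|u(t)\|_{L^1(\mathcal T)}\le Ct^{-\alpha/2}$. Equation \eqref{eq:eps} reads
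$\omega u_0-u\partial_1u=\RL u+\eps\nu\Ls u$. By \eqref{eq:RL}, the left side of
\eqref{eq:gap} is therefore at most
\[
CT^{-\alpha/2}+C\int_0^1\min\big(\tau,\,(T-T\tau)^{-\alpha/2}\big)
\frac{d\tau}{\tau^{1+\alpha}}+CT^{-\alpha}.
\]
This tends to zero as $T\to\infty$, by dominated convergence. Fix $T$ so that it
is below $c_2$. Then for all small $\eps$ the solution of \eqref{eq:eps} does not
exist beyond $T$. In the original time variable, $T^*\le T\beta^{-1/\alpha}$ for
all large $\beta$. The lower bound is in Lemma~\ref{lem:local}(a). This proves (b).

For $d=1$, part (c) follows at once from (a) and (b). Let $d\ge2$, and suppose
$u_0$ changes sign and vanishes identically on no line. The open sets
$\{y:\max_{x_1}u_0>0\}$ and $\{y:\min_{x_1}u_0<0\}$ are nonempty and cover the
connected set $\T^{d-1}$. So they intersect, and (b) applies. \qed

\subsection{Proof of exact smoothing (Theorem~\ref{thm:smooth})}

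We may assume $u_0>0$. Then the solution is global, and $a=\beta u$ is continuous
and positive. The weights $\min(\ww(\varrho),L\varrho)$ with $L\ge1$ lie in
$\mathcal W_N$ and increase to $\ww$. It suffices to treat these, and for them all
norms below are finite. Put $W=\ww(\jp D)$, where $\jp D=(1-\Delta)^{1/2}$.
Constants do not depend on $\ww$.

\emph{Step 1: calculus for $W$.} The definition of $\mathcal W_N$ gives
$0\le\ww'(\varrho)\le N\ww(\varrho)/\varrho$ almost everywhere. Writing
$\ww_k=\ww(\jp k)$, we deduce
\[
|\ww_{k+l}-\ww_k|\le C\jp l^N\frac{\ww_k}{\jp k},\qquad
|\ww_{k+l}-\ww_k-\ww_l|\le C\jp l\frac{\ww_k}{\jp k}\quad\text{if }|l|\le|k| .
\]
The first bound holds for all $k$ and $l$. Put $|f|_*=\sum_k\jp k|\widehat f_k|$.
Young's convolution inequality gives
\begin{equation}\label{eq:leib}
\begin{aligned}
\|[W,\nu]f\|_2&\le C\|\jp D^{-1}Wf\|_2,\\
\|W(fg)-fWg-gWf\|_2&\le C|g|_*\|\jp D^{-1}Wf\|_2+C|f|_*\|\jp D^{-1}Wg\|_2 .
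\end{aligned}
\end{equation}
Since $\ww(\varrho)\le\varrho^N$, separating low and high modes gives, for all
$\kappa,\eta>0$,
\begin{equation}\label{eq:interp}
\|\jp D^{-\kappa}Wf\|_2\le\eta\|Wf\|_2+C_{\kappa,\eta}\|f\|_2 .
\end{equation}

\emph{Step 2: upper bound.} We have $S\RL=\RL(S-\alpha)$ and $S\omega=-\alpha\omega$.
Applying $S^j$ to the equation gives, for $j=0,1,2$ and in distributions on
$(-\infty,T)\times\T^d$,
\begin{equation}\label{eq:Sj}
\RL(S-\alpha)^ju+\nu\Ls S^ju+\tfrac\beta2\partial_1S^j(u^2)=(-\alpha)^j\omega\,u_0 .
\end{equation}
Here all functions are extended by zero to $t<0$. Fix $1<p<1/\alpha$, so that
$\omega\in L^p(0,T)$. Put
\[
w_j=WS^ju,\qquad Z_j=\|w_j\|_{L^p(0,T;L^2)},\qquad f_0=W\A^{-1}u_0 .
\]
Then $Wu_0=f_0+\Ls f_0+\partial_1f_0$. By Lemma~\ref{lem:local}(b) and (H3),
$|S^ju|_*$ is bounded on $[0,T]$ for $j\le2$. So \eqref{eq:leib} and
\eqref{eq:interp} give
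\[
\big\|\tfrac12WS^j(u^2)-u\,w_j\big\|_2+\big\|[W,\nu]\Ls S^ju\big\|_2
\le\eta\|w_j\|_2+C_\eta+C\sum_{i<j}\|w_i\|_2 .
\]
After we apply $W$, equation \eqref{eq:Sj} has the form required by
Proposition~\ref{prop:lin} for $w_j$. Hence
\[
Z_j\le C\eta Z_j+C_\eta+C\|f_0\|_2+C\sum_{i<j}Z_i .
\]
By induction, $Z_j\le C(1+\|f_0\|_2)$ for $j\le2$. This bounds $Wu$ in
$L^1(0,T;L^2)$ and in $W^{2,p}(T/2,T;L^2)\subset C^1([T/2,T];L^2)$. With
\eqref{eq:RL} we conclude that
\begin{equation}\label{eq:upper}
\|Wu(T)\|_2+\|W\RL u(T)\|_2\le C(1+\|f_0\|_2).
\end{equation}

\emph{Step 3: lower bound.} At time $T$ the equation gives
\[
\omega(T)f_0=\A^{-1}W\RL u(T)+\A^{-1}W\big(\nu\Ls u(T)\big)
+\tfrac\beta2\A^{-1}\partial_1W\big(u(T)^2\big).
\]
The operators $\A^{-1}\partial_1$ and $\A^{-1}\jp D^{2s}$ are bounded on $L^2$. By
(F3) and \eqref{eq:leib}, the last two terms have norm at most $C\|Wu(T)\|_2$. By
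\eqref{eq:interp} and \eqref{eq:upper}, the first has norm at most
$C\eta(1+\|f_0\|_2)+C_\eta$. Since $\omega(T)>0$, a small $\eta$ gives
$\|f_0\|_2\le C(1+\|Wu(T)\|_2)$. Together with \eqref{eq:upper}, this is
\eqref{eq:equiv}. The Sobolev statement is the case $\ww(\varrho)=\varrho^\gamma$
if $\gamma\ge1$, and it is trivial otherwise. \qed

\subsection{Proof of the tail corollary (Corollary~\ref{cor:tail})}

For dyadic $L\ge1$, the sum of $((1+|k|^{2s})^2+k_1^2)^{-1}$ over the shell
$L\le\jp k<2L$ is of order $L^{-2}$ if $d=1$. If $d\ge2$ it is of order
\[
L^{d-1}\sum_{|k_1|\le L}\frac1{L^{4s}+k_1^2}\asymp L^{d-1-2s}.
\]
So the energy of $\A^{-1}u_0$ in this shell is of order $L^{-2\gamma_*}$, where
$\gamma_*=\gamma+1$ if $d=1$ and $\gamma_*=\gamma+s+\frac12$ if $d\ge2$.

The weights $\ww(\varrho)=\varrho^{\gamma_*}\min(\varrho,K^2/\varrho)$ with $K\ge1$
lie in $\mathcal W_{\gamma_*+1}$, and they give $\|\A^{-1}u_0\|_\ww\asymp K$. Let
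$e_L$ be $L^{2\gamma_*}$ times the energy of $u(T)$ in the shell. For large $K$,
Theorem~\ref{thm:smooth} gives
\[
\sum_L\min(L/K,\,K/L)^2\,e_L\asymp1 .
\]
The upper bound shows that $e_L$ is bounded. The lower bound then shows that each
large $K$ has some $L\in[K/C,CK]$ with $e_L\ge1/C$. Hence
$\sigma_K(u(T))\asymp K^{-\gamma_*}$.

By \eqref{eq:ML}, $\sigma_K(\ub)\asymp K^{-\gamma-2s}$. Since $\gamma_*>\gamma+2s$,
the triangle inequality gives $\sigma_K(r)\asymp K^{-\gamma-2s}$, and
\eqref{eq:ratio} follows. Finally, \eqref{eq:ML} bounds the symbol of the
propagator with drift by $C|1+|k|^{2s}+ik_1|^{-1}$. The tail of the modified base
field is therefore $O(K^{-\gamma_*})$, and so is the tail of its residual. \qed

\begin{thebibliography}{99}\small

\bibitem{AAKT} B.~Ahmad, A.~Alsaedi, M.~Kirane and B.~T.~Torebek. Blowing-up
solutions of the time-fractional dispersive equations. arXiv:1901.09246.

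\bibitem{ADV} N.~Alibaud, J.~Droniou and J.~Vovelle. Occurrence and non-appearance
of shocks in fractal Burgers equations. \emph{J. Hyperbolic Differ. Equ.} 4 (2007).

\bibitem{BC} P.~B\'enilan and M.~G.~Crandall. Regularizing effects of homogeneous
evolution equations. In \emph{Contributions to Analysis and Geometry}. Johns
Hopkins University Press, 1981.

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces}. Springer,
1976.

\bibitem{CY} D.~Chamorro and M.~Yangari. Some existence and regularity results for
a non-local transport-diffusion equation with fractional derivatives in time and
space. arXiv:2203.13101.

\bibitem{CDMV} G.~M.~Coclite, S.~Dipierro, F.~Maddalena and E.~Valdinoci.
Singularity formation in fractional Burgers' equations. arXiv:1905.13263.

\bibitem{DGV} J.~Droniou, T.~Gallou\"et and J.~Vovelle. Global solution and
smoothing effect for a non-local regularization of a hyperbolic equation.
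\emph{J. Evol. Equ.} 3 (2003).

\bibitem{GCL} G.~Gripenberg, Ph.~Cl\'ement and S.-O.~Londen. Smoothness in
fractional evolution equations and conservation laws. \emph{Ann. Scuola Norm. Sup.
Pisa Cl. Sci. (4)} 29 (2000), 231--251.

\bibitem{GL} G.~Gripenberg and S.-O.~Londen. Fractional derivatives and smoothing
in nonlinear conservation laws. \emph{Differential Integral Equations} 8 (1995),
1961--1976.

\bibitem{Ignat} L.~I.~Ignat. Energy methods and optimal decay for time-fractional
equations. arXiv:2611.07185.

\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to
Variational Inequalities and Their Applications}. Academic Press, 1980.

\bibitem{KNS} A.~Kiselev, F.~Nazarov and R.~Shterenberg. Blow up and regularity for
fractal Burgers equation. \emph{Dyn. Partial Differ. Equ.} 5 (2008).

\bibitem{MK} R.~Metzler and J.~Klafter. The random walk's guide to anomalous
diffusion: a fractional dynamics approach. \emph{Phys. Rep.} 339 (2000).

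\bibitem{Pang} G.~Pang. FrFNO: Injecting the analytic Mittag--Leffler propagator
into a resolution-robust neural operator for space--time fractional PDEs.
arXiv:2609.21512.

\bibitem{PP} A.~Pascucci and S.~Polidoro. The Moser's iterative method for a class
of ultraparabolic equations. \emph{Commun. Contemp. Math.} 6 (2004).

\bibitem{Pod} I.~Podlubny. \emph{Fractional Differential Equations}. Academic
Press, 1999.

\bibitem{SKM} S.~G.~Samko, A.~A.~Kilbas and O.~I.~Marichev. \emph{Fractional
Integrals and Derivatives}. Gordon and Breach, 1993.

\bibitem{Silv} L.~Silvestre. On the differentiability of the solution to the
Hamilton--Jacobi equation with critical fractional diffusion. \emph{Adv. Math.} 226
(2011).

\bibitem{Stein} E.~M.~Stein. \emph{Singular Integrals and Differentiability
Properties of Functions}. Princeton University Press, 1970.

\bibitem{VPQR} J.~L.~V\'azquez, A.~de~Pablo, F.~Quir\'os and A.~Rodr\'iguez.
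Classical solutions and higher regularity for nonlinear fractional diffusion
equations. \emph{J. Eur. Math. Soc.} 19 (2017).

\end{thebibliography}
\end{document}
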